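# What a mean shape inherits from the sample: Hereditary sets in reflection and affine shape spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

If every configuration in a sample satisfies a geometric constraint, must the mean shape satisfy it too? We call a set of shapes *hereditary* if it contains the extrinsic mean of every sufficiently concentrated, finitely supported distribution on it. For $k>m$ landmarks in any dimension $m$, we show that the connected hereditary submanifolds of the *reflection shape* space are exactly the connected open subsets of explicit families built from Jordan algebras of symmetric matrices. An arbitrary connected hereditary set lies in one such family and has dense interior there. We obtain the corresponding classifications for size-and-reflection shapes and for the mean $\phi$-shape. For *affine shapes*, Jordan triple systems replace Jordan algebras. There is also a gap: if, near each point of a submanifold, the extrinsic means of samples of spread $\epsilon$ leave it by only $o(\epsilon^3)$, then it is hereditary. Applications include a zero-one law for concentrated samples, the loss of convexity under averaging, and a rigidity theorem for matched pairs.

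AMS (2000) *subject classification.* Primary 62H11; Secondary 17C20, 53C40.

*Keywords and phrases.* Extrinsic mean, reflection shape, affine shape, Jordan algebra, totally geodesic submanifold, low rank approximation.

## 1 Introduction

A $k$-ad is a configuration of $k$ landmarks in $\mathbb R^m$. Once translation is removed by a Helmert matrix, it is an $m\times(k-1)$ matrix $z$, which we assume to have rank $m$. Its reflection shape is represented by $z'z/\operatorname{tr}(z'z)$ (Bandulasiri and Patrangenaru (2005), Dryden et al. (2008)), and its affine shape by the projector onto its row space. The extrinsic mean is found by averaging these matrices and returning to the nearest point of the shape space (Bhattacharya and Patrangenaru (2003)).

For reflection shapes this mean was computed by Bhattacharya (2008): one keeps the $m$ largest eigenvalues of the average and adds a common constant to restore the trace. The mean $\phi$-shape of Dryden et al. (2008) restores the trace by multiplication instead.

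Observed configurations often obey constraints. Three landmarks may be collinear, two segments may have equal length, or the object may be symmetric. Since the mean is used as a typical specimen, it is natural to ask which constraints it inherits. Linear relations among the landmarks and symmetries are easily seen to survive the averaging of concentrated data. The problem is to decide what else does.

Our main result, Theorem 3.1, answers this for reflection shapes. It assumes no regularity or algebraic form for the constraint. It determines the equations that a connected hereditary set can satisfy, but not the inequalities that may cut the set down further. For $m\le3$, only linear relations, symmetries under orthogonal mixing of landmarks, and conditions on a block confined to a fixed subspace occur (Corollary 3.1). For $m\ge2$ and $k\ge m+2$, no hypersurface is hereditary (Corollary 3.2). The two ways of restoring the trace lead to different lists (Corollary 3.3).

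Earlier work treats particular constraints. Huckemann (2012) studies whether means of lower dimensional configurations keep their dimension, and shows that the mean considered here need not. Dax (2020) treats low rank approximation under linear relations. Yang and Zhang (2026) examine Kronecker structure along Bures geodesics.

Jordan algebras are known to describe the linear spaces of matrices preserved by inversion, or admitting a positive unital projection. See Seely (1971), Jensen (1988), Permenter and Parrilo (2020) and Bik et al. (2020). Their closure under spectral calculus is classical and gives the easy half of Theorem 3.1.

The closest geometric result is that of Eschenburg and Tanaka (2020), who characterize the extrinsic symmetric subspaces of an extrinsic symmetric space. The affine shape space is such a space, and the algebraic part of our Theorem 4.1 is a concrete form of that theory, which goes back to Ferus (1980). The reflection shape space is in general neither symmetric nor complete, and it needs a different argument. To our knowledge its classification is new.

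Section 2 introduces hereditary sets on a general embedded manifold and derives a necessary condition from samples of size three. Sections 3 and 4 solve this condition on the reflection and affine shape spaces and show that there it is sufficient. Section 5 contains the applications.

## 2 Hereditary Sets on Manifolds

Submanifolds are smooth, embedded and without boundary. Let $M$ be a real analytic submanifold of a Euclidean space, with the induced Riemannian metric. The nearest point map $P$ is defined and analytic on a neighbourhood of $M$. For $p\in M$, its differential is the orthogonal projection $\Pi_p$ onto $T_pM$. Moreover $P(p+\xi)=p$ for small normal vectors $\xi$, and $\|P(x)-p\|\le2\|x-p\|$.

A distribution $Q$ concentrated near $p$ has extrinsic mean $\mu_E(Q)=P(\int x\,Q(dx))$. We write $\mathbb B(p,r)$ for an open ball.

**Definition 2.1.** A set $K\subset M$ is *hereditary* if for each $p\in K$ there is $r>0$ such that $\mu_E(Q)\in K$ for every finitely supported distribution $Q$ on $K\cap\mathbb B(p,r)$. An affine subspace $\mathcal A$, with direction space $\vec{\mathcal A}$, is *stable* at $p\in M\cap\mathcal A$ if $P(x)\in\mathcal A$ for all $x\in\mathcal A$ near $p$.

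A set that contains the mean of every distribution on it, whenever that mean is unique, is hereditary. So is a relatively open subset of a hereditary set.

**Proposition 2.1.** *(a) If $\mathcal A$ is stable at $p$, then near $p$ the set $M\cap\mathcal A$ is a hereditary analytic submanifold, with tangent space $\vec{\mathcal A}\cap T_pM$ at $p$.*

*(b) Let $K$ be connected and hereditary, with affine hull $\mathcal A$. Then $\mathcal A$ is stable at every point of $K$, and it is the affine hull of every nonempty relatively open subset of $K$. The interior of $K$ in $M\cap\mathcal A$ is dense in $K$.*

PROOF. (a) Differentiation shows that $\Pi_p$ preserves $\vec{\mathcal A}$. We use the standard chart for a retraction (Cartan (1986)),
$$\psi(x)=\Pi_p(P(x)-p)+(I-\Pi_p)(x-P(x)).$$
It maps a neighbourhood of $p$ in $\mathcal A$ into $\vec{\mathcal A}$, its differential at $p$ is the identity, and $\psi\circ P=\Pi_p\circ\psi$. In this chart $P|_{\mathcal A}$ is a linear projection. Hence its fixed set $M\cap\mathcal A$ is locally a connected analytic submanifold $N$ with the stated tangent space, and $P|_{\mathcal A}$ is locally an open map onto $N$. Heredity follows from stability.

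(b) For $p\in K$, the affine hull of $K\cap\mathbb B(p,r)$ is the same space $\mathcal A_p$ for all small $r$. The convex hull $K_r$ of this set has interior points in $\mathcal A_p$, and for small $r$,
$$P(K_r)\subset K\cap\mathbb B(p,2r)\subset\mathcal A_p.$$
By analyticity $\mathcal A_p$ is stable at $p$.

Take $N$ from (a), and let $r$ be so small that $K_r$ lies in the chart. Every $q\in K\cap\mathbb B(p,r)$ is a limit of interior points of $K_r$. Thus $K$ contains open pieces of $N$ arbitrarily near $q$. By analyticity each such piece has the same affine hull as $N$, namely $\mathcal A_p$. So $\mathcal A_q=\mathcal A_p$, and connectedness gives $\mathcal A_p=\mathcal A$ for all $p$. All the assertions follow. □

For a submanifold $N\subset M$ and $p\in N$, we measure the failure of heredity by
$$\Delta_p(\epsilon)=\sup\{\operatorname{dist}(\mu_E(Q),N):Q\text{ finitely supported on }N\cap\mathbb B(p,\epsilon)\}.$$
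Let $h$ be the second fundamental form of $M$, and define $A_\xi$ by $\langle A_\xi u,v\rangle=\langle h(u,v),\xi\rangle$. Consider the condition
$$N\text{ is totally geodesic in }M,\quad\text{and}\quad A_{h(u,v)}w\in T_pN\ \text{ for all }p\in N,\ u,v,w\in T_pN. \tag{2.1}$$

**Proposition 2.2.** *(a) One always has $\Delta_p(\epsilon)=O(\epsilon^2)$. If $N$ is totally geodesic, then $\Delta_p(\epsilon)=O(\epsilon^3)$.*

*(b) Fix $n\ge3$ and suppose that (2.1) fails. Then there are $p\in N$ and $c>0$ such that, for all small $\epsilon$, some sample of size $n$ from $N\cap\mathbb B(p,\epsilon)$ has its mean at distance at least $c\epsilon^3$ from $N$. If $N$ is not totally geodesic, $\epsilon^3$ may be replaced by $\epsilon^2$.*

PROOF. (a) Let $\bar x$ be the Euclidean mean and $q$ its nearest point on $N$. Each support point equals $q+v+\frac12h^N(v,v)+O(\epsilon^3)$, where $v\in T_qN$ is $O(\epsilon)$ and $h^N$ is the second fundamental form of $N$ in the Euclidean space. Since $\bar x-q\perp T_qN$, the vector $\bar x-q$ is the average of $\frac12h^N(v,v)$ up to $O(\epsilon^3)$. Thus $P(\bar x)=q+O(\epsilon^2)$. If $N$ is totally geodesic, then $h^N$ is normal to $M$, and $P(\bar x)=q+O(\epsilon^3)$.

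(b) Let $\gamma$ be a curve in $N$ with $\gamma(0)=p$. Take $n-1$ copies of $\gamma(-t)$ and one copy of $\gamma((n-1)t)$. Their average is $p+y$, where
$$y=\tfrac{n-1}{2}t^2\gamma''(0)+\tfrac{(n-1)(n-2)}6t^3\gamma'''(0)+O(t^4).$$
Their extrinsic mean is $p+\Pi_py+O(t^4)$. Its distance from $N$ is $\|\Lambda y\|+O(t^4)$, where $\Lambda$ projects onto the orthocomplement of $T_pN$ in $T_pM$.

Now $N$ is totally geodesic if and only if $\Lambda\gamma''(0)=0$ for all $p$ and $\gamma$. It remains to show that (2.1) holds if also $\Lambda\gamma'''(0)=0$ for all $p$ and $\gamma$. By polarization, $\Lambda$ then annihilates all partial derivatives of orders one to three of a local parametrization $x$ of $N$. Since $h(\partial_ix,\partial_jx)$ differs from $\partial_i\partial_jx$ by a combination of first derivatives, $\Lambda$ annihilates $\partial_l\,h(\partial_ix,\partial_jx)$. The component of this vector in $T_pM$ is $-A_{h(\partial_ix,\partial_jx)}\partial_lx$, which proves (2.1). □

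In particular, hereditary submanifolds satisfy (2.1). A totally geodesic submanifold is locally determined by one tangent space, so we obtain the following criterion.

**Corollary 2.1.** *Let $N$ be totally geodesic and $p\in N$. If $\mathcal A$ is stable at $p$ and $\vec{\mathcal A}\cap T_pM=T_pN$, then $N$ coincides with $M\cap\mathcal A$ near $p$.*

**Remark 2.1.** On a general manifold, no finite order of smallness implies heredity. Let $\gamma(s)=(s,s^2,\dots,s^j)$, and let $e(s)$ be a unit vector orthogonal to its first $j-1$ derivatives. Let $M$ be the strip $\gamma(s)+ue(s)$, with $s$ and $u$ small, and let $N$ be the curve $u=0$. The proof of Proposition 2.2(a) gives $\Delta_p(\epsilon)=O(\epsilon^j)$. But $N$ has affine hull $\mathbb R^j$, so by Proposition 2.1(b) it is not hereditary.

## 3 Reflection Shape Spaces $R\Sigma_m^k$

Put $\ell=k-1\ge m$, and write $\operatorname{Sym}(U)$ for the symmetric operators on a space $U$, with the trace inner product. Let $M_0\subset\operatorname{Sym}(\mathbb R^\ell)$ consist of the positive semidefinite matrices of rank $m$, and let $M_1\subset M_0$ consist of those of trace one. Then $M_1$ is the embedded $R\Sigma_m^k$, and $M_0$ is the size-and-reflection shape space (Bandulasiri et al. (2009)).

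We treat both as $M_\delta$, $\delta\in\{0,1\}$. For $x$ near $M_\delta$, with decreasing eigenvalues $\lambda_j$ and orthonormal eigenvectors $u_j$,
$$P(x)=\sum_{j=1}^m\Big\{\lambda_j+\delta\Big(\frac1m-\bar\lambda\Big)\Big\}u_ju_j',\qquad\bar\lambda=\frac1m\sum_{j=1}^m\lambda_j. \tag{3.1}$$
Indeed, the right side is a nearby point of $M_\delta$ that differs from $x$ by a normal vector. For $\delta=1$ this is the formula of Bhattacharya (2008).

A *Jordan algebra* will mean a linear space of symmetric matrices closed under squaring. It need not contain the identity. With $X$ and $Y$, it contains $XY+YX$ and every polynomial in $X$ without constant term.

**Definition 3.1.** Choose a subspace $U\subset\mathbb R^\ell$, an affine subspace $\mathcal L\subset\operatorname{Sym}(U)$, a Jordan algebra $\mathcal J\subset\operatorname{Sym}(U^\perp)$, and a positive definite $B\in\operatorname{Sym}(U^\perp)$ commuting with all of $\mathcal J$. When $\delta=1$, require also that
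$$B=I\quad\text{and}\quad\mathcal L+\mathbb RI_U=\mathcal L.$$
The corresponding *Jordan family* is
$$\mathcal F=\{C\oplus BX\in M_\delta:\ C\in\mathcal L\text{ positive definite},\ X\in\mathcal J\}. \tag{3.2}$$
The cases $U=0$ and $\mathcal J=0$ are allowed.

**Theorem 3.1.** *Let $k>m\ge1$ and $\delta\in\{0,1\}$.*

*(a) Every Jordan family is hereditary, and its components are analytic submanifolds.*

*(b) For a connected submanifold $N\subset M_\delta$, the following are equivalent:*

1. *$N$ is hereditary;*
2. *$\Delta_p(\epsilon)=o(\epsilon^3)$ for every $p\in N$;*
3. *$N$ satisfies (2.1);*
4. *$N$ is an open subset of a Jordan family.*

*(c) Every connected hereditary set $K\subset M_\delta$ lies in a Jordan family $\mathcal F$ such that the interior of $K$ in $\mathcal F$ is dense in $K$.*

The main work is to recover a Jordan algebra from (2.1).

**Proposition 3.1.** *If $N\subset M_\delta$ satisfies (2.1) and $G\in N$, then $G$ lies in a Jordan family for which $\vec{\mathcal A}\cap T_GM_\delta=T_GN$. Here $\mathcal A$ is $\mathcal L\oplus B\mathcal J$ if $\delta=0$, and its trace one part if $\delta=1$.*

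PROOF. Write
$$[X,S,R]=\begin{pmatrix}X&S\\S'&R\end{pmatrix},\qquad\tau(X)=\frac\delta m\operatorname{tr}X,\qquad\nu(R)=[-\tau(R)I,0,R],$$
where the upper left block is $m\times m$ and $\tau$ applies to square matrices of any size. Choose an orthonormal basis in which $G=[D,0,0]$. The tangent vectors at $G$ are the $[T,S,0]$ with $\tau(T)=0$, and each $\nu(R)$ is normal.

Consider a curve $G(t)$ through $G$ with velocity $[T_1,DZ,0]$, and let $F(t)$ project onto the range of $G(t)$. From $FG=G$ we get $\dot F=[0,Z,0]$ at $t=0$. A tangent field $Y$ along the curve satisfies $(I-F)Y(I-F)=0$. If $Y(0)=[T,S,0]$, differentiation shows that the lower right block of $\dot Y$ is $Z'S+S'Z$. Therefore
$$h([T_1,DZ,0],[T,S,0])=\nu(Z'S+S'Z),\qquad A_{\nu(R)}[T_1,DZ,0]=[0,ZR+\tau(R)Z,0]. \tag{3.3}$$

*Step 1: the tangent space splits.* Let $v=[T,S,0]\in T_GN$, so that $h(v,v)=\nu(2S'D^{-1}S)$. By (3.3), the range of the symmetric operator $A_{h(v,v)}$ contains $[0,S,0]$ and is orthogonal to $[T,0,0]$. The projector onto this range is a polynomial in the operator, so it preserves $T_GN$. Hence $[0,S,0]\in T_GN$. Thus $T_GN=[\mathcal T,\mathcal S,0]$ for some linear spaces $\mathcal T$ and $\mathcal S$. The same holds at every point of $N$.

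*Step 2: three multiplication rules.* Put
$$\mathcal Z=D^{-1}\mathcal S,\qquad\mathcal R=\operatorname{span}\{Z'S+S'Z:Z\in\mathcal Z,\ S\in\mathcal S\}.$$
We claim that for $T\in\mathcal T$, $S\in\mathcal S$, $Z\in\mathcal Z$ and $R\in\mathcal R$,
$$TZ\in\mathcal S, \tag{3.4}$$
$$ZS'+SZ'-2\tau(ZS')I\in\mathcal T, \tag{3.5}$$
$$ZR+\tau(R)Z\in\mathcal S. \tag{3.6}$$
The last rule follows from (2.1) and (3.3).

For the others, take a curve in $N$ with velocity $[0,DZ,0]$, and extend $[T,S,0]$ along it to a field $Y$ tangent to $N$. By Step 1, $Y_1=FYF$ and $Y_2=Y-Y_1$ are tangent to $N$. As $N$ is totally geodesic, the tangential parts of $\dot Y_1$ and $\dot Y_2$ lie in $T_GN$. Differentiating $Y_1=Y_1F$ shows that the upper right block of $\dot Y_1$ is $TZ$. Differentiating $FY_2F=0$ shows that the upper left block of $\dot Y_2$ is $-ZS'-SZ'$. This gives (3.4) and (3.5).

*Step 3: averaging over a group.* Define
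$$\mathcal A=G+[\mathcal T,\mathcal S,0]+\nu(\mathcal R),\qquad\Omega_Z=\begin{pmatrix}0&-Z\\Z'&0\end{pmatrix}.$$
Clearly $\vec{\mathcal A}\cap T_GM_\delta=T_GN$, and we shall show that $\mathcal A$ has the stated form. For $x=[X,S,R]$,
$$\Omega_Zx-x\Omega_Z=[-ZS'-SZ',\ XZ-ZR,\ Z'S+S'Z]. \tag{3.7}$$
If $x\in\mathcal A$, then $X=D+T-\tau(R)I$ with $T\in\mathcal T$. So for $Z\in\mathcal Z$, the rules (3.4)–(3.6) place (3.7) in $\vec{\mathcal A}$. Hence conjugation by $e^{\Omega_Z}$ preserves $\mathcal A$. So does conjugation by $[I,0,-I]$.

Average $gGg'$ with respect to Haar measure on the closed subgroup of $O(\ell)$ generated by these matrices. The result is an invariant positive semidefinite element $[B_1,0,B_0]$ of $\mathcal A$. Elements $g$ near the identity make $B_1$ positive definite. Invariance and (3.7) give $B_1Z=ZB_0$ for $Z\in\mathcal Z$, so $B_1$ commutes with $ZZ'$.

The positive definite matrix $D_*=B_1+\tau(B_0)I$ lies in $D+\mathcal T$. By (3.4), $D_*\mathcal Z\subset\mathcal S$, and equality holds by dimension.

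Suppose now that $\delta=1$. Take $0\ne Z\in\mathcal Z$ and $S=D_*Z$. By (3.4)–(3.6), both
$$ZS'Z+SZ'Z-2\tau(ZS')Z\qquad\text{and}\qquad ZZ'S+ZS'Z+2\tau(ZS')Z$$
lie in $\mathcal S$. Here $SZ'Z=ZZ'S$ and $\tau(ZS')>0$. Subtracting gives $Z\in\mathcal S$, so $\mathcal S=\mathcal Z$. In this case we replace $B_1$ and $B_0$ by identity matrices. For either value of $\delta$ we then have
$$B_1Z=ZB_0\quad(Z\in\mathcal Z),\qquad\mathcal S=B_1\mathcal Z. \tag{3.8}$$

*Step 4: the algebra.* Let $\mathcal J_1$ and $\mathcal J_0$ be spanned by the matrices $ZZ'$ and $Z'Z$ respectively, $Z\in\mathcal Z$. By (3.8) and polarization, the matrices $ZS'+SZ'$ span $B_1\mathcal J_1$, and $\mathcal R=B_0\mathcal J_0$. The rules (3.4)–(3.6) now give
$$\mathcal J_1\mathcal Z\subset\mathcal Z,\qquad\mathcal Z\mathcal J_0\subset\mathcal Z,$$
because the terms involving $\tau$ vanish if $\delta=0$ and contribute elements of $\mathcal Z=\mathcal S$ if $\delta=1$.

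For $X\in\mathcal J_1$ we have $XZZ'+ZZ'X=(XZ)Z'+Z(XZ)'\in\mathcal J_1$. So $\mathcal J_1$ is a Jordan algebra, and likewise $\mathcal J_0$. Since
$$[X,Z,R]^2=[X^2+ZZ',\ XZ+ZR,\ Z'Z+R^2],$$
the space $\mathcal J=[\mathcal J_1,\mathcal Z,\mathcal J_0]$ is a Jordan algebra.

Let $W_1\subset\mathbb R^m$ be spanned by the columns of all $Z\in\mathcal Z$, and $W_0\subset\mathbb R^{\ell-m}$ by their rows. Put $W=W_1\oplus W_0$, and let $U$ be the orthocomplement of $W_1$ in $\mathbb R^m$. For a basis $(Z_i)$ of $\mathcal Z$, the projector onto $W_1$ is a polynomial in $\sum Z_iZ_i'$ without constant term, so it lies in $\mathcal J_1$. Similarly the projector onto $W_0$ lies in $\mathcal J_0$.

By (3.8), $[B_1,0,B_0]$ commutes with $\mathcal J$ and maps $W$ onto itself. It is therefore positive definite on $W$. Let $B$ equal this matrix on $W$ and the identity on the rest of $U^\perp$.

*Step 5: locating $G$.* Let $X\in D+\mathcal T$. Then $X\mathcal Z\subset B_1\mathcal Z$, so $X$ preserves $W_1$ and splits as $C\oplus X_W$ on $U\oplus W_1$. On $W_1$ put $Y=B_1^{-1}X_W$. Since $Y\mathcal Z\subset\mathcal Z$, we have $YH+HY'\in\mathcal J_1$ for $H=ZZ'$, and hence for all $H\in\mathcal J_1$. Taking $H=I_{W_1}$ gives $X_1=(Y+Y')/2\in\mathcal J_1$.

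Both $X_W$ and $B_1X_1$ solve the equation $B_1^{-1}V+VB_1^{-1}=2X_1$ for $V$. Its solution is unique because $B_1$ is positive definite. Thus $X=C\oplus B_1X_1$.

The affine space $\mathcal D=D+\mathcal T+\delta\mathbb RI$ is therefore contained in $\operatorname{Sym}(U)\oplus B_1\mathcal J_1$. By (3.5) it is invariant under translation by $B_1\mathcal J_1$. So $\mathcal D=\mathcal L\oplus B_1\mathcal J_1$ for some affine $\mathcal L$, and $\mathcal L+\mathbb RI_U=\mathcal L$ if $\delta=1$. Consequently
$$\mathcal L\oplus B\mathcal J=[\mathcal D,\mathcal S,\mathcal R].$$
This space is $\mathcal A$ if $\delta=0$, and its trace one part is $\mathcal A$ if $\delta=1$. Finally, $G$ is positive definite on $U$, so it belongs to the family. □

PROOF OF THEOREM 3.1. (a) Given a Jordan family, define $\mathcal A$ as in the statement of Proposition 3.1. On $M_\delta\cap\mathcal A$, the ranks of $C$ and $X$ are lower semicontinuous and sum to $m$, so they are locally constant. Hence $\mathcal F$ is open and closed in $M_\delta\cap\mathcal A$.

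Let $x=C\oplus BX\in\mathcal A$ be close to $G\in\mathcal F$. Let $E$ be the spectral projector of $X$ for its $m-\dim U$ largest eigenvalues. These are bounded away from zero, while the others are near zero. So $E$ and $XE$ are polynomials in $X$ without constant term. They lie in $\mathcal J$ and commute with $B$.

The matrix $C\oplus BXE$ has rank $m$ and is close to $G$, and the remainder $0\oplus BX(I-E)$ is small and supported on its kernel. By (3.1),
$$P(x)=(C\oplus BXE)+\delta c\,(I_U\oplus E)$$
for a scalar $c$, and this lies in $\mathcal A$. Thus $\mathcal A$ is stable at $G$, and Proposition 2.1(a) applies.

(b) Part (a) gives 4 ⇒ 1. The implication 1 ⇒ 2 is trivial, and Proposition 2.2 gives 2 ⇒ 3.

Assume 3. By Proposition 3.1 and Corollary 2.1, $N$ coincides near each of its points with a Jordan family. In particular $N$ is analytic. Fix one of these families. The connected analytic manifold $N$ has an open piece in $\mathcal A$, so $N\subset\mathcal A$. It therefore lies in one component of $\mathcal F$, and has the same dimension as that component. This proves 4.

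(c) Let $\mathcal A$ now be the affine hull of $K$. The points at which it is stable form an open subset of $M_\delta\cap\mathcal A$. By Proposition 2.1, the component containing $K$ is a hereditary submanifold in which $K$ has dense interior. Apply (b) to it. □

In the dimensions used in practice, the algebra can be described by symmetries.

**Corollary 3.1.** *Let $\delta=1$ and $m\le3$. The families in Theorem 3.1(b),(c) can be chosen so that, for some $W\subset U^\perp$ and some group $\Gamma\subset O(W)$, the algebra $\mathcal J$ consists of all symmetric matrices supported on $W$ that commute with $\Gamma$.*

PROOF. Take $\mathcal J$ and $W$ from Step 4. We use the following structure theorem (Jensen (1988); see also Permenter and Parrilo (2020), Section 2.3). A Jordan algebra of symmetric matrices is a sum of simple ideals supported on orthogonal subspaces. Each ideal either is the symmetric part of the associative algebra it generates, or is spanned by its unit and anticommuting symmetric involutions $\gamma_1,\dots,\gamma_q$ of its support.

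Let $E$ project onto $W_1$. The space $[0,\mathcal Z,0]=\{X\in\mathcal J:EX+XE=X\}$ generates $\mathcal J$. Hence the component of $E$ in each ideal is neither zero nor the unit. In an ideal of the second kind we may take this component to be $(I+\gamma_1)/2$.

If $q\ge4$, then $\gamma_2\gamma_3$ and $\gamma_2\gamma_4$ are anticommuting complex structures on its range. That range then has dimension at least $4>m$, which is impossible. If $q\le3$, products of two or three distinct $\gamma_i$ are skew, so the ideal is also of the first kind.

Thus $\mathcal J$ is the symmetric part of the algebra it generates. Let $\Gamma$ consist of the orthogonal matrices in its commutant on $W$. These span the commutant, and the double commutant theorem completes the proof. □

In terms of the configuration $z$, such a family imposes three things:

- the linear relations $za=0$ for $a\perp U\oplus W$;
- the symmetries that $z$ and $zg$ have the same reflection shape for $g\in\Gamma$, extended by the identity off $W$;
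- the condition that $z'z$ preserves $U$, with a positive definite block in $\mathcal L$.

**Corollary 3.2.** *Let $m\ge2$ and $k\ge m+2$.*

*(a) No hypersurface of $M_\delta$ is hereditary.*

*(b) Suppose that $G_1,G_2\in M_1$ each have $m$ distinct positive eigenvalues, with unit eigenvectors $u_i$ and $v_j$ respectively. Suppose that these vectors together span $\mathbb R^\ell$ and that $u_i'v_j\ne0$ for all $i,j$. Then every connected hereditary set containing $G_1$ and $G_2$ has interior points in $M_1$.*

PROOF. (a) For a hereditary hypersurface, one of $\mathcal S$ and $\mathcal T$ is as large as possible and the other has codimension one. If $\mathcal S$ is as large as possible, then so is $\mathcal T$ by (3.5).

If $\mathcal T$ is as large as possible, then $\mathcal T+\mathbb RD=\operatorname{Sym}(\mathbb R^m)$. By (3.4), $\mathcal Z=\mathcal S$ is then a left module over all $m\times m$ matrices. Its dimension is a multiple of $m$, so it cannot be $m(\ell-m)-1$.

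(b) Consider a Jordan family containing both points. The space $U$ lies in both ranges and is invariant under both matrices. If nonzero, it contains some $u_i$, hence every $v_j$, hence every $u_i$. This contradicts $\dim U\le m<\ell$.

So $U=0$, and $\mathcal J$ contains all $u_iu_i'$ and $v_jv_j'$. Their Jordan products give $u_iv_j'+v_ju_i'$. Further products with $u_lu_l'$ and $v_lv_l'$ give $u_iu_l'+u_lu_i'$ and $v_jv_l'+v_lv_j'$. Hence $\mathcal J=\operatorname{Sym}(\mathbb R^\ell)$, and Theorem 3.1(c) applies. □

The hypothesis of (b) holds for a generic pair when $k\le2m+1$. This includes the space $R\Sigma_3^5$ of the glaucoma data in Bhattacharya (2008).

Call $K\subset M_1$ *$\phi$-hereditary* if Definition 2.1 holds with the mean $\phi$-shape in place of $\mu_E$.

**Corollary 3.3.** *The trace one part of a Jordan family in $M_0$ with $\mathcal L$ a linear subspace is $\phi$-hereditary. Every connected $\phi$-hereditary set lies, with dense interior, in a set of this form.*

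PROOF. The mean $\phi$-shape is the mean in $M_0$ divided by its trace. For $\delta=0$ the map (3.1) is positively homogeneous. Hence $K$ is $\phi$-hereditary if and only if the cone $\{tG:t>0,\ G\in K\}$ is hereditary in $M_0$. Apply Theorem 3.1, noting that an affine space containing a cone is linear. □

**Remark 3.1.** The factor $B$ shows a concrete difference between the two means. Let $k=2r\ge6$. Consider planar crosses whose landmark coordinates form the rows $(u',0)$ and $(0,cu')$, where $u\in\mathbb R^r$ is centred and the arm ratio $c>1$ is fixed. Their Gram matrices are $\operatorname{diag}(1,c^2)\otimes uu'$. The mean $\phi$-shape of nearby crosses is a cross with the same ratio. The extrinsic mean adds one positive constant to both eigenvalues, and so lowers the ratio, unless all the shapes coincide.

## 4 Affine Shape Spaces $A\Sigma_m^k$

Let $k\ge m+2$, and identify $A\Sigma_m^k$ with the orthogonal projectors of rank $m$ on $\mathbb R^\ell$. Then $P(x)$ projects onto the span of the $m$ leading eigenvectors of $x$ (Sugathadasa (2006); Bhattacharya (2008), Proposition 7.1).

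Given a shape $F$, choose an orthonormal basis with $F=[I,0,0]$. Nearby shapes are those of the configurations $(I_m\ \,Z)$, with $Z$ a small $m\times(\ell-m)$ matrix. A linear space $\mathcal Z$ of such matrices is a *Jordan triple system* if $uv'u\in\mathcal Z$ for all $u,v\in\mathcal Z$.

**Theorem 4.1.** *For a submanifold $N\subset A\Sigma_m^k$, conditions 1–3 of Theorem 3.1(b) are equivalent. They hold if and only if, near each $F\in N$ and in the coordinates above, $N$ consists of the shapes of $(I_m\ \,Z)$ with $Z$ in a Jordan triple system. Every Jordan triple system occurs.*

PROOF. Identify $Z$ with the tangent vector $[0,Z,0]$. Conjugate $F$ and the normal vectors $[X,0,R]$ by $e^{t\Omega_Z}$, and differentiate using (3.7). This gives
$$h(u,v)=[-uv'-vu',\,0,\,u'v+v'u],\qquad A_{[X,0,R]}Z=ZR-XZ.$$
Hence
$$A_{h(u,v)}w=uv'w+wv'u+vu'w+wu'v,\qquad 2A_{h(u,v)}u-A_{h(u,u)}v=4uv'u. \tag{4.1}$$
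Thus (2.1) makes each tangent space of $N$ a Jordan triple system.

Conversely, let $\mathcal Z$ be a Jordan triple system, and put
$$\mathcal D=\{[X,0,R]:XZ-ZR\in\mathcal Z\text{ for all }Z\in\mathcal Z\},\qquad\mathcal A=\mathcal D+[0,\mathcal Z,0].$$
The space $\mathcal D$ contains $F$. By (4.1) and polarization it also contains $h(u,v)$ for $u,v\in\mathcal Z$. So, by (3.7), conjugation by $e^{\Omega_Z}$ preserves $\mathcal A$ for $Z\in\mathcal Z$.

The map $(Z,\xi)\mapsto e^{\Omega_Z}(F+\xi)e^{-\Omega_Z}$ from $\mathcal Z\times\mathcal D$ to $\mathcal A$ is a local diffeomorphism at the origin. The map $P$ sends its value to $e^{\Omega_Z}Fe^{-\Omega_Z}\in\mathcal A$. Hence $\mathcal A$ is stable at $F$, and these projectors are exactly the shapes in $\mathcal A$ near $F$.

Expanding the exponential shows that $e^{\Omega_Z}Fe^{-\Omega_Z}$ is the shape of $(I_m\ \,\tan Z)$, where $\tan Z=Z+\frac13ZZ'Z+\cdots$. This series defines a local diffeomorphism of $\mathcal Z$ at $0$. Propositions 2.1(a) and 2.2 and Corollary 2.1 now give all the assertions. □

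**Corollary 4.1.** *Let $m\ge2$ and $k\ge m+3$. Then $A\Sigma_m^k$ has hereditary hypersurfaces only when $(m,k)=(2,5)$. In that case they are precisely the hypersurfaces given locally by $z\Theta z'=0$, with $\Theta$ a skew orthogonal $4\times4$ matrix.*

PROOF. Write $\mathcal Z=Y^\perp$. After a change of bases, $Y$ is diagonal with entries $y_1\ge y_2\ge\dots\ge0$ and $y_1>0$. Let $e_{ij}$ be the matrix units. If $\ell-m\ge3$, then $u=e_{13}+e_{21}$ and $v=e_{23}$ lie in $\mathcal Z$, but $uv'u=e_{11}$ does not. Transposing excludes $m\ge3$.

In the remaining $2\times2$ case, $u=e_{12}+e_{21}$ and $v=y_2e_{11}-y_1e_{22}$ force $y_1=y_2$. A further change of basis makes $Y$ skew. Then $\mathcal Z$ is the space of symmetric matrices, which is a triple system. The condition $Z=Z'$ is $z\Theta z'=0$ for $z=(I_2\ \,Z)$ and $\Theta=\Omega_{I_2}$.

Conversely, if $z\Theta z'=0$ and $f_1,f_2$ is an orthonormal basis of the row space of $z$, then $\Theta$ takes this form in the basis $f_1,f_2,\Theta f_1,\Theta f_2$. □

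**Remark 4.1.** The exception has a simple instance. For a planar pentagon, let $a_s=\frac12\sum_j\det(x_j,x_{j+s})$, with indices modulo 5. Then $a_1$ is its signed area and $a_2$ is that of its pentagram. On centred vectors, the skew form $a_2-ca_1$ has singular values $|\sin2\theta-c\sin\theta|$ for $\theta=2\pi/5$ and $4\pi/5$. These agree when $c=2\pm\sqrt5$. So each of the equations $a_2=(2\pm\sqrt5)\,a_1$ defines a hereditary set of affine shapes.

## 5 Applications

*5.1. A zero-one law.* By Proposition 2.2 and Theorems 3.1 and 4.1, a submanifold of $M_\delta$ or $A\Sigma_m^k$ behaves in one of three ways:

- it is not totally geodesic, and $\Delta_p(\epsilon)$ has exact order $\epsilon^2$ at some point;
- it is totally geodesic but not hereditary, and $\Delta_p(\epsilon)$ is $O(\epsilon^3)$ everywhere, with exact order $\epsilon^3$ at some point;
- it is hereditary, and at every point $\Delta_p(\epsilon)=0$ for small $\epsilon$.

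For analytic constraints, a failure of heredity affects almost every concentrated sample.

**Proposition 5.1.** *Let $N$ be a connected analytic submanifold of $M_\delta$ or $A\Sigma_m^k$. Each $p\in N$ has a neighbourhood $V$ in $N$ with the following property. For an iid sample of size $n\ge3$ from any distribution with a density on $V$, the sample extrinsic mean lies in $N$ with probability one if $N$ is hereditary, and with probability zero otherwise.*

PROOF. The hereditary case is immediate. For the other, write $N$ near $p$ as the zero set of an analytic map $g$, and take $V$ small and connected. Then $g(P(\bar x))$ is analytic on $V^n$. If it vanishes on a set of positive measure, it vanishes identically. Proposition 2.2(b) then gives (2.1) on $V$, and by analyticity on all of $N$. So $N$ is hereditary. □

*5.2. Convex polygons.* Let $m=2$, with the landmarks listed in cyclic order.

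**Proposition 5.2.** *(a) For each $k\ge4$ there are three strictly convex $k$-gons, arbitrarily close to one another in shape, whose extrinsic mean reflection shape is not convex. The same holds for affine shapes when $k\ge5$.*

*(b) Every distribution of strictly convex quadrilaterals has a unique extrinsic mean affine shape, and it is strictly convex.*

PROOF. (a) Let $N$ consist of the shapes of convex $k$-gons in which $x_2$ is interior to the segment $x_1x_3$ and all other vertices are strict. This is a hypersurface.

At a point of $N$ with configuration $z_0$, choose orthonormal contrasts $a,b$ of the first three landmarks with $z_0a=0$. The local equation of $N$ is $\det(za,zb)=0$. In affine coordinates its linear part has the form $c'Za_0$ for nonzero vectors $c$ and $a_0$, so the normal $Y$ has rank one. By Corollary 3.2(a), or the proof of Corollary 4.1, $N$ is not hereditary and so fails (2.1).

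Proposition 2.2(b) supplies a point of $N$ and triples in $N$ arbitrarily near it whose means lie off $N$. Take $z_0,a,b$ at this point. The map $z\mapsto z(I-2aa')$ fixes $z_0$, commutes with extrinsic means, and reverses the sign of $\det(za,zb)$. After applying it if necessary, the mean lies on the nonconvex side of $N$. By continuity it stays there when the three observations are moved slightly to the strictly convex side.

(b) A quadrilateral has a single affine relation $u\in\mathbb R^4$, which we normalize to unit length. It is strictly convex exactly when the signs of $u$ alternate. The relation of the mean affine shape is the leading eigenvector of $\int uu'\,dQ$. Conjugation by $\operatorname{diag}(1,-1,1,-1)$ makes all entries of this matrix positive, and the Perron–Frobenius theorem gives the result. □

*5.3. Matched pairs.* Suppose that the second member of each pair is a function $f$ of the first. The relation $\mu_E(Q\circ f^{-1})=f(\mu_E(Q))$, for all sufficiently concentrated, finitely supported $Q$, says that the graph of $f$ is hereditary in the product manifold.

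**Proposition 5.3.** *Let $k\ge m+2$. Let $f$ be a continuous map from a connected open subset of $M_1$ into an analytic submanifold $M'$ of a Euclidean space. If the graph of $f$ is hereditary, then there is $c\ge0$ with $\|f(G_1)-f(G_2)\|=c\|G_1-G_2\|$ for all $G_1,G_2$.*

PROOF. Let $\mathcal A$ be the affine hull of the graph. By Proposition 2.1, an open piece of the graph is an analytic submanifold, of dimension $\dim M_1$. Its projection to $M_1$ is injective, hence a diffeomorphism on a smaller piece $N$. The affine hull of $N$ is $\mathcal A$, and along $N$ the tangent projection $(\Pi_G,\Pi'_{f(G)})$ maps $\vec{\mathcal A}$ onto the tangent space of $N$.

If $(0,\xi)\in\vec{\mathcal A}$, then $(0,\Pi'_{f(G)}\xi)$ is tangent to $N$, and so is zero. Hence $\langle\xi,f\rangle$ is locally constant on $N$, which forces $(0,\xi)\perp\vec{\mathcal A}$ and $\xi=0$. Thus $f$ is the restriction of an affine map.

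Its linear part $L$, defined on traceless matrices, satisfies $\Pi'_{f(G)}L=L\Pi_G$. So $L^*L$ commutes with $\Pi_G$ for an open set of $G$, and by analyticity for all $G\in M_1$.

Fix a unit vector $u$. A traceless matrix that is normal at every $G$ with $Gu=0$ acts as a scalar on $u^\perp$, so it is a multiple of $uu'-I/\ell$. The intersection of these normal spaces is thus a line preserved by $L^*L$. The eigenvalue on this line is continuous in $u$ and takes finitely many values, so it is constant. These lines span the traceless matrices, and therefore $L^*L=c^2I$. □

When $m\ge2$, the map from reflection shape to affine shape is neither constant nor injective. Hence, for $k\ge m+2$, no analytic Euclidean embedding of $A\Sigma_m^k$ makes the mean affine shape always agree with the affine shape of the mean reflection shape, even for concentrated data.
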